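# TUCKER APPROXIMATION FROM COLUMNS, ROWS, AND FIBERS, ONE FACTOR AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a three-dimensional array lie within Frobenius distance $\varepsilon$ of a Tucker tensor with an $r_1\times r_2\times r_3$ core. Oseledets, Savostianov, and Tyrtyshnikov proved that it then has a Tucker approximation whose factors are $r_1$ columns, $r_2$ rows, and $r_3$ fibers of the array itself, with entrywise error at most $(r_1r_2r_3+2r_1r_2+2r_1+1)\varepsilon$. We prove this by making one elementary substitution three times. The proof uses no singular values, skeleton error bounds, projectors, or averaging. It gives the constant $(r_1+1)(r_2+1)\sqrt{r_3+1}$, which never exceeds the original one. If the given approximation is only entrywise accurate, the same proof gives the constant $(r_1+1)(r_2+1)(r_3+1)$.

**Key words.** Tucker decomposition, cross approximation, maximal volume, column selection, Chebyshev norm

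**AMS subject classifications.** 15A69, 65F55

## 1. Introduction

A large three-dimensional array $\mathcal A=[a_{ijk}]$ can often be compressed to the *Tucker form*

$$a_{ijk}=\sum_{\alpha=1}^{r_1}\sum_{\beta=1}^{r_2}\sum_{\gamma=1}^{r_3}g_{\alpha\beta\gamma}u_{i\alpha}v_{j\beta}w_{k\gamma}+e_{ijk}, \tag{1.1}$$

with small ranks $r_1,r_2,r_3$ and an error of small Frobenius norm $\varepsilon$. Cross methods look for such a form without reading the whole array. Behind them stands an existence question: *how much accuracy is lost if the factors must consist of columns, rows, and fibers of $\mathcal A$?* Oseledets, Savostianov, and Tyrtyshnikov [1, Theorem 3.1] showed that the entrywise error can be kept at or below

$$(r_1r_2r_3+2r_1r_2+2r_1+1)\,\varepsilon, \tag{1.2}$$

whatever the size of the array. The purpose of this paper is a simpler proof of their theorem.

We know of two earlier routes. The proof in [1] builds three nested skeleton decompositions and follows their errors through the nesting. It needs two facts about maximal volume. The easy one is that the interpolation coefficients are bounded by 1. The harder one is the skeleton error bound of Goreinov and Tyrtyshnikov [2], which rests on bordered determinants and singular values.

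The second route, taken by Cortinovis and Kressner [3], selects columns in each unfolding and combines three orthogonal projectors, as in the higher-order SVD. It gives more than (1.2), namely the bound $\sqrt{r_1+r_2+r_3+3}\,\varepsilon$ in the Frobenius norm, and we do not improve that bound. Its difficulty lies in the column selection theorem, which is proved by volume sampling [4] or by Osinsky's pivoting induction [5]. Cross approximation of multi-index arrays is also the subject of [6], whose text was not available to us for comparison.

Our proof keeps only the easy fact about maximal volume, and proves it on the spot. We start from the approximation (1.1) and exchange one of its factors for vectors of $\mathcal A$. The other two factors do not change, so the exchange can be repeated, and no further argument is needed to combine the three modes.

The ingredients have predecessors. Bounding coefficients by maximizing a volume is the classical argument for Auerbach's lemma. Choosing indices from the low-rank part of a matrix goes back at least to [7]. The matrix step below is an unweighted version of the argument of Chierichetti et al. [8, section 3.1], and its error identity also appears in [5]. We avoid the column weights of [8] and the perturbation needed to make them nonzero. Changing tensor factors one after another is the "iterative existential argument" of Song, Woodruff, and Zhong [9], who use it with random sketching and oversampling. What we add is the observation that these two devices together give (1.2), with exactly $r_1$, $r_2$, and $r_3$ vectors.

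Section 3 contains the whole proof. The construction in [1] also obtains its core from few entries of $\mathcal A$, although the theorem there does not state this. In section 4 we recover that property too, with the bound (1.2). All our results concern existence; we give no algorithm for locating the selected vectors.

## 2. Notation and definitions

All arrays are real, $\mathcal A$ has size $n_1\times n_2\times n_3$, and $r_1,r_2,r_3$ are positive integers. For a matrix $X$ and a list of indices $J$, we write $X_J$ for the matrix of the corresponding columns.

DEFINITION 2.1. *The vectors obtained from $\mathcal A$ by varying only the first, second, or third index are its* columns, rows, *and* fibers, *respectively. The* mode-$m$ unfolding *of $\mathcal A$ is the matrix whose columns are the vectors of the $m$th kind.*

DEFINITION 2.2. *The* mode product *$\mathcal A\times_m X$ is obtained by multiplying the mode-$m$ unfolding by $X$ on the left.*

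Products along different modes commute, and $(\mathcal A\times_mX)\times_mY=\mathcal A\times_m(YX)$.

DEFINITION 2.3. *The* Frobenius *and* Chebyshev *norms are*

$$\|\mathcal A\|_F=\Big(\sum_{i,j,k}a_{ijk}^2\Big)^{1/2},\qquad \|\mathcal A\|_C=\max_{i,j,k}|a_{ijk}|.$$

DEFINITION 2.4. *The* volume *of a matrix $X$ is $\sqrt{\det(X^\top X)}$.*

Replacing the $s$th column of $X$ by $Xz$ multiplies the volume by $|z_s|$, since it multiplies $X$ on the right by a matrix of determinant $z_s$.

## 3. The existence theorem

In this notation (1.1) reads

$$\mathcal A=\mathcal G\times_1U\times_2V\times_3W+\mathcal E,\qquad \|\mathcal E\|_F=\varepsilon, \tag{3.1}$$

where $\mathcal G$ has size $r_1\times r_2\times r_3$. The factors need not be orthogonal or of full rank.

THEOREM 3.1. *If* (3.1) *holds, then*

$$\mathcal A=\mathcal G'\times_1U'\times_2V'\times_3W'+\mathcal E'$$

*for some core $\mathcal G'$ and matrices $U',V',W'$ formed from $r_1$ columns, $r_2$ rows, and $r_3$ fibers of $\mathcal A$, with*

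$$\|\mathcal E'\|_C\le(r_1+1)(r_2+1)\sqrt{r_3+1}\;\varepsilon\le(r_1r_2r_3+2r_1r_2+2r_1+1)\,\varepsilon. \tag{3.2}$$

*Proof.* We first exchange $W$. Let $A$ and $E$ be the mode-3 unfoldings of $\mathcal A$ and $\mathcal E$. Then $B=A-E$ has rank $p\le r_3$. Choose $p$ columns $B_J$ of $B$ with the largest volume. They are a basis of the column space of $B$. With $M$ a left inverse of $B_J$ and $Z=MB$, we therefore have

$$B=B_JZ,\qquad Z_J=I,\qquad |z_{sj}|\le1. \tag{3.3}$$

The inequality holds because putting column $j$ of $B$ in position $s$ of $B_J$ multiplies the volume by $|z_{sj}|$.

Now substitute $A_J$ for $B_J$. The matrix $A_JZ=A_JMB$ is the unfolding of

$$(\mathcal G\times_3MW)\times_1U\times_2V\times_3A_J.$$

This is a Tucker tensor with the same $U$ and $V$, and its third factor consists of fibers of $\mathcal A$. If $p<r_3$, append arbitrary fibers to $A_J$ and zero rows to $M$ in this formula. (For $p=0$, the list $J$ is empty and the tensor is zero.)

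The new error $\widetilde{\mathcal E}$ has the unfolding

$$A-A_JZ=E-E_JZ. \tag{3.4}$$

Its columns with indices in $J$ vanish. Every other entry is a combination of $p+1$ entries of $E$ in distinct positions, with coefficients of modulus at most 1. The Cauchy–Schwarz and triangle inequalities give

$$\|\widetilde{\mathcal E}\|_C\le\sqrt{r_3+1}\,\|\mathcal E\|_F,\qquad \|\widetilde{\mathcal E}\|_C\le(r_3+1)\,\|\mathcal E\|_C. \tag{3.5}$$

Make the same exchange for $V$ in the new approximation, and then for $U$ in the resulting one. Each exchange preserves the other two factors, so all three end up consisting of vectors of $\mathcal A$. Using the first bound of (3.5) for $W$, and the second (with $r_2$ and $r_1$) for $V$ and $U$, we obtain the first inequality in (3.2).

To compare the constants, put $q=r_1r_2$. Since $(r_1-1)(r_2-1)\ge0$ and $q\ge1$, we have $(r_1+1)(r_2+1)\le2(q+1)\le2\sqrt{q(q+3)}$. Hence

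$$(r_1+1)(r_2+1)\sqrt{r_3+1}\le2\sqrt{q(r_3+1)\,(q+3)}\le q(r_3+1)+(q+3)\le qr_3+2q+2r_1+1.\qquad\blacksquare$$

The Frobenius norm entered only at the first exchange. Using the second bound of (3.5) there as well gives a purely entrywise statement.

COROLLARY 3.2. *The approximation constructed in Theorem* 3.1 *also satisfies*

$$\|\mathcal E'\|_C\le(r_1+1)(r_2+1)(r_3+1)\,\|\mathcal E\|_C.$$

The authors of [1] remarked that their constant is not symmetric in the ranks. This one is, as is the constant in [3]. In contrast to both of those results, it multiplies $\|\mathcal E\|_C$, which can be smaller than $\varepsilon$ by a factor of $\sqrt{n_1n_2n_3}$. The exchange does not depend on the number of modes, so for an array with $d$ indices, $d$ exchanges prove Corollary 3.2 with the constant $\prod_{m=1}^d(r_m+1)$.

## 4. How to obtain the core from few entries

The core in section 3 is built from the given approximation (3.1). We now show that the bound (1.2) can also be met using only $n_1r_1+n_2r_2+n_3r_3+r_1r_2r_3$ suitably placed entries of $\mathcal A$. This supplement is not needed for Theorem 3.1.

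We choose interpolation rows from the selected columns, as in [5, 10], and add up three errors as in [1]. Relations (3.3) and (3.4) take the place of the skeleton bound of [2].

THEOREM 4.1. *If* (3.1) *holds, then there are matrices $C_1,C_2,C_3$, formed from $r_1$ columns, $r_2$ rows, and $r_3$ fibers of $\mathcal A$, such that*

$$\|\mathcal A-\mathcal G''\times_1C_1\times_2C_2\times_3C_3\|_C\le(r_1r_2r_3+2r_1r_2+2r_1+1)\,\varepsilon,$$

*where $\mathcal G''$ is computed from $C_1,C_2,C_3$ and one subarray of $\mathcal A$ of size at most $r_1\times r_2\times r_3$.*

*Proof.* Fix a mode $m$, and let $A$ and $E$ be the mode-$m$ unfoldings of $\mathcal A$ and $\mathcal E$ in (3.1). Choose $J$ and $Z$ for $B=A-E$ as in (3.3). Let $C_m$ be $A_J$, completed to $r_m$ columns of $A$.

Next apply (3.3) to $C_m^\top$. It selects at most $r_m$ independent rows of $C_m$. Write them as $S_mC_m$, where $S_m$ consists of rows of the identity matrix. With a right inverse $N_m$ of $S_mC_m$ and $Y_m=C_mN_m$, we have

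$$C_m=Y_mS_mC_m,\qquad S_mY_m=I,$$

and the entries of $Y_m$ are at most 1 in modulus. Put $P_m=Y_mS_m$. (If $C_m=0$, no rows are selected and $P_m=0$.) Since $P_mA_J=A_J$, identity (3.4) yields

$$(I-P_m)A=(I-P_m)(E-E_JZ).$$

This matrix vanishes in the selected rows and in the columns $J$. Every other entry is a combination of the entries of a submatrix of $E$ of size at most $(r_m+1)\times(r_m+1)$, with coefficients of modulus at most 1. By the Cauchy–Schwarz inequality, $\mathcal D_m=\mathcal A-\mathcal A\times_mP_m$ satisfies

$$\|\mathcal D_m\|_C\le(r_m+1)\,\varepsilon.$$

The absolute row sums of $P_m$ are at most $r_m$, so a mode product with $P_m$ multiplies the Chebyshev norm by at most $r_m$. Therefore

$$\mathcal A-\mathcal A\times_1P_1\times_2P_2\times_3P_3=\mathcal D_1+\mathcal D_2\times_1P_1+\mathcal D_3\times_1P_1\times_2P_2$$

has Chebyshev norm at most

$$\big[(r_1+1)+r_1(r_2+1)+r_1r_2(r_3+1)\big]\,\varepsilon,$$

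which equals (1.2). Because $P_m=C_mN_mS_m$, the approximant has the required form, with

$$\mathcal G''=(\mathcal A\times_1S_1\times_2S_2\times_3S_3)\times_1N_1\times_2N_2\times_3N_3.$$

The tensor in parentheses is a subarray of $\mathcal A$, and $S_m$ and $N_m$ were obtained from $C_m$ alone. ∎

## REFERENCES

[1] I. V. Oseledets, D. V. Savostianov, and E. E. Tyrtyshnikov, *Tucker dimensionality reduction of three-dimensional arrays in linear time*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 939–956.

[2] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001), pp. 47–51.

[3] A. Cortinovis and D. Kressner, *Low-rank approximation in the Frobenius norm by column and row subset selection*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1651–1673.

[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

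[5] A. I. Osinsky, *Close to optimal column approximations with a single SVD*, arXiv:2308.09068, 2023.

[6] S. A. Goreinov, *On cross approximation of multi-index arrays*, Dokl. Math., 77 (2008), pp. 404–406.

[7] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[8] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff, *Algorithms for $\ell_p$ low-rank approximation*, arXiv:1705.06730, 2017.

[9] Z. Song, D. P. Woodruff, and P. Zhong, *Relative error tensor low rank approximation*, arXiv:1704.08246, 2017.

[10] S. Dolgov, D. Kressner, and C. Strössner, *Functional Tucker approximation using Chebyshev interpolation*, SIAM J. Sci. Comput., 43 (2021), pp. A2190–A2210.
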